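\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Ii}{\mathcal I}
\newcommand{\Kk}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\bs}{\mathbf s}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bj}{\mathbf j}
\newcommand{\dd}{\,\mathrm d}

\title{Polynomial minimax rates for Cox intensities\\
that read a diffusion at hidden random times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ independent copies of a Cox process and of the path of a
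$d$-dimensional co-process, made of coordinates of a uniformly elliptic
diffusion whose unknown coefficients are bounded with all their derivatives.
The intensity is a bounded function of time and of the values of the
co-process at past random times. This function has bounded variation in time
and is merely measurable otherwise. The random times are hidden, independent
of the co-process, and independent uniform given their number $M\not\equiv0$.
We estimate the mean intensity given the path, under integrated squared error.
The minimax risk is $n^{-2/(d+4)+o(1)}$ if and only if $M$ has exponential
moments of every order. For Poisson times of rate $1\le L\le c\log n$, it
exceeds $n^{-2/(d+4)}$ by a factor whose logarithm has exact order
$(L^{d+2}\log n)^{1/(d+3)}$. One data-driven estimator attains all the upper
bounds.
\end{abstract}

\section{Introduction}

A neuron, a molecule or an insured driver produces events at a rate that
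depends on the past of a random environment. The usual model is a Cox process
$N=(N_t)_{t\in[0,1]}$ with an $\RR^d$-valued co-process $Z$, and the statistical
problem is to learn the intensity as a function $\lambda(t,Z)$ of the path from
$n$ independent copies of $(N,Z)$. Smoothness in the path helps little.
With an infinite-dimensional Gaussian covariate, Lipschitz regression functions
cannot be estimated at any polynomial rate \cite{Mas,AMP}; see also \cite{Liu}.

Klutchnikoff and Massiot \cite{KM} proposed to escape this curse of
dimensionality by letting the intensity depend on $Z$ only through its values
at random times $S_1<S_2<\cdots$. We call these values \emph{readings}. If
$M_t$ is the number of readings up to time $t$, the intensity is
\begin{equation}\label{eq:model}
\Lambda_t=\theta_{M_t}\big(t;S_1,\dots,S_{M_t};Z_{S_1},\dots,Z_{S_{M_t}};U\big),
\end{equation}
where we have added an independent variable $U$ for internal randomness.
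In \cite{KM} there is no $U$, the times are observed and common to all
individuals, and $\theta_m$ is twice differentiable. The pointwise risk bound
stated there is $\EE\,n^{-4/(5+dM_t)}$. Each reading lowers the exponent, and
for unbounded $M_t$ the bound is slower than every power of $n$.

We show that random times do remove the dependence of the exponent on the number
of readings, under a different observation scheme. Each individual has its own
times, these times are hidden, and the path of $Z$ is observed. The target is
$\lambda(t,Z)=\EE[\Lambda_t\mid Z]$. Averaging \eqref{eq:model} over times that
have densities gives a series
\begin{equation}\label{eq:series}
\lambda(t,z)=\sum_{m\ge0}\lambda_m(t,z),\qquad
\lambda_m(t,z)=\int_{0<s_1<\dots<s_m<t}g_m(t;\bs,z_\bs)\dd\bs,
\end{equation}
where $z_\bs=(z_{s_1},\dots,z_{s_m})$ and $\lambda_0(t,z)=g_0(t)$. We assume that
$Z$ consists of coordinates of a smooth uniformly elliptic diffusion, and that the
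kernels $g_m$ are bounded and of bounded variation in $t$. We assume no
regularity in the times $\bs$ or in the readings.

Theorem~\ref{th:main} gives two-sided bounds on the integrated minimax risk over
such series, when the sizes of the terms decay faster than geometrically. The
exponent is $2/(d+4)$, as for a single reading. In model \eqref{eq:model} with
independent uniform times, this exponent holds if and only if the number of
readings has all exponential moments (Theorem~\ref{th:moments}). That moment
condition appears in \cite{KM} as part of a technical assumption, their (H8).
For Poisson times, Theorem~\ref{th:poisson} shows that the exponent survives
exactly as long as the mean number of readings is $o(\log n)$.

The closest results for series of unbounded order use chaos expansions
\cite{CT,BK}. For a Brownian covariate and $\beta$-H\"older kernels, Bertin and
Klutchnikoff \cite{BK} find the squared minimax risk $n^{-2\beta/(2\beta+m)}$ for
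a chaos of order $m$, and an upper bound $\exp(-c\sqrt{\log n})$ for infinite
series. The term $m=1$ of \eqref{eq:series} is the continuously additive model
of M\"uller, Wu and Yao \cite{MWY}. Wang and Ruppert \cite{WR} give its minimax
rate for kernels in a reproducing kernel space, in terms of an assumed decay of
eigenvalues. Horvath et al.\ \cite{Hor} approximate first-order functionals of a
diffusion with smooth kernels by signatures. We know of no earlier polynomial
rate for \eqref{eq:series} with measurable kernels and unbounded order.

The proof rests on regularization by noise: integration along a diffusion
smooths a measurable function \cite{Davie,CG}. We show that this gain occurs in
all the readings at once, with constants geometric in $m$. The kernels then
behave like functions of mixed smoothness, to which hyperbolic cross
approximation applies \cite{DTU,Lin}.

Section~\ref{sec:results} defines the estimator and states the results. They are
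proved in Section~\ref{sec:proofs}, from the lemmas of Section~\ref{sec:app}.

\section{Estimation strategy and results}\label{sec:results}

Throughout, $d\ge1$, $n\ge3$, and
\[
\gamma=\frac2{d+4},\qquad q=1-\gamma,\qquad \ell=\log n,\qquad
\|f\|^2=\EE\int_0^1f(t,Z)^2\dd t .
\]
In the last expression $Z$ is independent of the data. We shall use the
identities $2q-1=1-2\gamma=d\gamma/2$ and $2q=(d+2)\gamma$.

\subsection{Estimation strategy}\label{sec:strategy}

We fit products of local occupation integrals of the path by least squares.

A \emph{cube} is a set $Q=I\times(y+[0,\sqrt h)^d)$, where $I$ is a time interval
of length $h$. Its \emph{cells of level $j\ge0$} are obtained by cutting $I$ into
$4^j$ equal parts and each other side into $2^j$. Let $\mathcal P_j(Q)$ be the space of
functions that vanish off $Q$ and are polynomials of total degree at most $2$ on
each such cell.

The readings are first separated in time by a decomposition of Whitney type.
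Let $m\ge1$, $0=s_0<s_1<\dots<s_{m+1}=t<1$ and $u_i=s_i-s_{i-1}$. For $i\le m$,
let $h_i$ be the largest power of $2$ not exceeding $(u_i\wedge u_{i+1})/8$. Define
$h_{m+1}$ in the same way from $u_{m+1}/8$. Let $I_i$ be the half-open dyadic
interval of length $h_i$ containing $s_i$. We say that $(\bs,t)$ \emph{generates}
$\Ii=(I_1,\dots,I_{m+1})$. Sums over $\Ii$ run over all families so generated.

A \emph{block} is a pair $B=(\Ii,\by)$ with $y_i\in\sqrt{h_i}\,\mathbb Z^d$ for
$1\le i\le m$. It carries the cubes $Q_i=I_i\times(y_i+[0,\sqrt{h_i})^d)$. With
$I_0=\{0\}$, $y_0=0$ and $r_i=\operatorname{dist}(I_{i-1},I_i)$, set
\begin{equation}\label{eq:weights}
w_\by=\prod_{i=1}^m\Big(\frac{h_i}{r_i}\Big)^{d/2}e^{-|y_i-y_{i-1}|/\sqrt{r_i}},
\qquad \pi_B=h_{m+1}\,w_\by\prod_{i=1}^m(mh_i)^{5/4}.
\end{equation}
For $\delta\in(0,\infty]$, let $\Ff_{m,\delta}$ be the span of the functions
\[
(t,z)\mapsto\eta(t)\prod_{i=1}^m\int_{I_i}\varphi_i(s,z_s)\dd s .
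\]
Here $B$ is any block, $\varphi_i\in\mathcal P_{j_i}(Q_i)$, the function $\eta$ vanishes off
$I_{m+1}$ and is constant on each of its $2^k$ equal parts, and
\begin{equation}\label{eq:cross}
4^k\,2^{(d+4)|\bj|}\le\pi_B/\delta,\qquad |\bj|=j_1+\dots+j_m .
\end{equation}
This space has finite dimension (Lemma~\ref{lem:approx}), and $\Ff_{m,\infty}=\{0\}$.
Let $\Ff_0$ be the space of functions of $t$ alone that are constant on
$\lceil\sqrt n\rceil$ equal intervals. The candidate spaces are
\[
\Ff=\Ff_0+\sum_{1\le m\le\ell}\Ff_{m,\delta_m},\qquad
\delta_m\in\{e^k:k\in\mathbb Z,\ |k|\le4\ell\}\cup\{\infty\}.
\]

Let $n_1=\lfloor n/2\rfloor$. For a candidate $\Ff$ with basis vector $\phi$, put
\[
V_k=\int_0^1\phi\phi^\top(t,Z^k)\dd t,\qquad
\hat f_\Ff=\phi^\top\Big(\sum_{k\le n_1}V_k\Big)^{+}\sum_{k\le n_1}\int_0^1\phi(t,Z^k)\dd N^k_t,
\]
where $+$ denotes the pseudo-inverse. Let $\tilde f_\Ff$ be $\hat f_\Ff$ trimmed to
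$[0,\Theta]$, where $\Theta$ is a known bound on the intensity. The estimator
$\tilde\lambda$ is a function $f=\tilde f_\Ff$ that minimizes
\begin{equation}\label{eq:contrast}
\sum_{k>n_1}\Big(\int_0^1f(t,Z^k)^2\dd t-2\int_0^1f(t,Z^k)\dd N_t^k\Big)
\end{equation}
over the candidates. It uses only the data and $\Theta$, and $\tilde\lambda(t,z)$
depends on $z$ only through its past before $t$.

\subsection{Results}

Fix an integer $d'\ge0$ and positive constants $K$ and $\Theta$.
\begin{itemize}
\item[(H1)] $Z$ consists of the first $d$ coordinates of a continuous Markov
process $X$ in $\RR^{d+d'}$ with $X_0=0$. Its transition density $p(s,x;t,y)$ is $C^3$
in $(s,x)$ and in $(t,y)$, and for $k+|\alpha|\le3$,
\[
|\partial_s^k\partial_x^\alpha p|+|\partial_t^k\partial_y^\alpha p|
\le K(t-s)^{-k-(d+d'+|\alpha|)/2}\exp\Big(-\frac{|y-x|^2}{K(t-s)}\Big).
\]
\item[(H2)] Given $Z$ and a measurable process $\Lambda$ with values in $[0,\Theta]$,
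$N$ is a Poisson process with intensity $\Lambda$. We set
$\lambda(t,Z)=\EE[\Lambda_t\mid Z]$.
\end{itemize}
Assumption (H1) holds for uniformly elliptic diffusions whose coefficients are
bounded with all their derivatives, by \cite[Chapter~9]{Fri} and the two Kolmogorov
equations. The process $Z$ itself need not be Markov. We take $K$ large enough for
standard Brownian motion to satisfy (H1).

The intensity is subject to one of the following two assumptions. The norm
$\|\cdot\|_{\rm BV}$ is the supremum norm plus the total variation.
\begin{itemize}
\item[(H3)] For a summable sequence $\rho=(\rho_m)_{m\ge0}$, the expansion
\eqref{eq:series} holds with Borel kernels such that, for all $m,\bs,\bx$ (with $s_0=0$),
\[
\|g_m(\cdot\,;\bs,\bx)\|_{{\rm BV}(s_m,1]}\le m!\,\rho_m .
\]
\item[(H3$'$)] Model \eqref{eq:model} holds. The total number $M=M_1$ of readings
has a prescribed law with $\PP(M\ge1)>0$. Given $M$, the times are the ordered values
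of $M$ independent uniform variables on $[0,1]$. The variable $U$ is uniform on
$[0,1]$, and $S,U,X$ are independent. Each $\theta_m$ is Borel, takes values in
$[0,\Theta]$, and has total variation at most $\Theta$ in $t$.
\end{itemize}
Under (H3) we have $|\lambda_m|\le\rho_m$. Let $R_n(\rho)$ be the minimax risk
$\inf_{\hat\lambda}\sup\EE\|\hat\lambda-\lambda\|^2$ over all models satisfying (H1), (H2)
and (H3). Let $R_n(M)$ be the same quantity under (H1), (H2) and (H3$'$). In both
cases only $(N^k,Z^k)_{k\le n}$ is observed.

\emph{Every upper bound below is attained by $\tilde\lambda$, and every lower bound holds
already when $Z$ is known to be a standard Brownian motion.}

\begin{theorem}\label{th:main}
Assume that $\rho_m^{1/m}\to0$, that $\rho_0>0$, and that $\rho_m>0$ for some $m\ge1$. Set
\[
\Phi(x)=\sum_{m\ge1}\rho_m^{\,d+2}\,\frac{x^{m-1}}{(m-1)!}.
\]
There are $c,C>0$, independent of $n$, such that for all large $n$,
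\[
c\Big(\frac{\Phi(c\log n)}n\Big)^{2/(d+4)}\le R_n(\rho)\le
C\Big(\frac{\Phi(C\log n)}n\Big)^{2/(d+4)}.
\]
In particular $R_n(\rho)=n^{-2/(d+4)+o(1)}$.
\end{theorem}

When $\Phi$ is a polynomial, the two bounds agree up to a constant.

\begin{corollary}
Let $m\ge1$. If $\rho_0>0$, $\rho_m>0$ and $\rho_k=0$ for $k>m$, then
$R_n(\rho)\asymp\big((\log n)^{m-1}/n\big)^{2/(d+4)}$.
\end{corollary}

Thus an additional reading costs a power of $\log n$. The next theorem says how
heavy the law of the number of readings may be.

\begin{theorem}\label{th:moments}
We have $R_n(M)=n^{-2/(d+4)+o(1)}$ if and only if $\EE e^{aM}<\infty$ for all $a>0$.
\end{theorem}

For Poisson times the bounds are uniform in the mean number of readings.

\begin{theorem}\label{th:poisson}
Let $M$ be Poisson with mean $L$. There are $c,C>0$ and $n_0$, depending only on
$d,d',K,\Theta$, such that for $n\ge n_0$ and $1\le L\le c\log n$,
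\[
c\,(L^{d+2}\log n)^{1/(d+3)}\le\log\big(n^{2/(d+4)}R_n(M)\big)\le
C\,(L^{d+2}\log n)^{1/(d+3)}.
\]
For a sequence $L=L_n\ge1$, we have $R_n(M)=n^{-2/(d+4)+o(1)}$ if and only if
$L_n=o(\log n)$.
\end{theorem}

For series of unbounded order, a fixed number of derivatives does not improve the
exponent.

\begin{proposition}\label{prop:smooth}
In Theorem~\ref{th:main}, assume that $\rho_m>0$ for infinitely many $m$. Fix $k\ge1$,
and require in addition that each $g_m$ be $C^k$, with all partial derivatives of
total order at most $k$ bounded by $m!\rho_m$. The minimax risk is still
$n^{-2/(d+4)+o(1)}$.
\end{proposition}

\emph{Remarks.} The diffusive motion of $Z$ is essential. If $Z$ were constant in
time, one reading would produce every bounded measurable function of its value, and
such a regression problem has no uniform rate \cite[Chapter~3]{GKKW}. The results
concern $\lambda$, and not the kernels $\theta_m$. The constants $c$ and $C$ are not claimed
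to be equal, so for infinite series the risk is not determined up to a constant
factor.

\begin{example}
Consider a hidden jump process on a standard Borel space, started independently
of $X$. Its jump rate and the law of its jumps are measurable functions of time,
of its own past and of the current value of $Z$. The jump rate is at most $L$. Events
are emitted at a rate in $[0,\Theta]$ that is a measurable function of the hidden
state. Such a process is obtained by thinning a Poisson process of rate $L$, with
$U$ supplying the randomness, so Theorem~\ref{th:poisson} applies. For fixed $L\ge1$,
$\tilde\lambda$ has risk at most $n^{-2/(d+4)}\exp(C(\log n)^{1/(d+3)})$, uniformly in the
state space, the memory and the transition rules.
\end{example}

\begin{example}
Let $\Lambda_t=F(\int_0^tv(s,Z_s)\dd s)$, where $|v|\le1$ is measurable and $F$ is entire and
maps $[-1,1]$ into $[0,\Theta]$. The exponential function gives a proportional intensity model
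with cumulative exposure. Then (H3) holds with $g_m=F^{(m)}(0)\prod_iv(s_i,x_i)$ and
$\rho_m=|F^{(m)}(0)|/m!$, and $\rho_m^{1/m}\to0$.
\end{example}

\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may vary between
occurrences. They depend only on $d,d',K,\Theta$, and in the lower bound under (H3) also
on $\rho_0$ and $\sup_m\rho_m$. They never depend on $m$ or $n$. We write
$\beta_m=\ell^{m-1}/(m-1)!$.

\subsection{Proof of Theorem~\ref{th:main}}

\emph{Upper bound.} We first show that, under (H3) and if $\rho_m\le n$ for all $m$,
\begin{equation}\label{eq:upper}
\EE\|\tilde\lambda-\lambda\|^2\le\sum_{1\le m\le\ell}C^m\Big(\frac{\rho_m^{d+2}\beta_m}n\Big)^\gamma
+\frac{C(1+\rho_0^2)}{\sqrt n}+C\Big(\sum_{m>\ell}\rho_m\Big)^2 .
\end{equation}
The squared distance from $\lambda_0$ to $\Ff_0$ is at most $\rho_0^2/\sqrt n$. Let $1\le m\le\ell$, so
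that $1\le\beta_m\le n$. If $\rho_m\le1/n$, take $\delta_m=\infty$; these terms add up to at most
$\ell/n$ in absolute value. Otherwise $\beta_m/(n\rho_m^2)\in[n^{-3},n^2]$, and we take $\delta_m$ in
the grid within a factor $e$ of this number. Lemma~\ref{lem:approx} gives
\[
\operatorname{dist}(\lambda_m,\Ff_{m,\delta_m})^2+\frac{\dim\Ff_{m,\delta_m}}n
\le C^m\Big(\rho_m^2\delta_m^\gamma+\frac{\delta_m^{-q}\beta_m}n\Big)
\le C^m\Big(\frac{\rho_m^{d+2}\beta_m}n\Big)^\gamma .
\]
Since $(\sum_{m\ge1}e_m)^2\le\sum_{m\ge1}2^me_m^2$, Lemma~\ref{lem:ls} yields \eqref{eq:upper}.

The $m$th term of the first sum in \eqref{eq:upper} is at most
$C'2^{-m}(\Phi(C'\ell)/n)^\gamma$ for a larger constant $C'$. The other terms are $o(n^{-\gamma})$,
because $\gamma<1/2$ and $\rho_m^{1/m}\to0$. As $\Phi$ is positive and nondecreasing on
$(0,\infty)$, the upper bound follows. For each $\varepsilon>0$ we have
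$\Phi(x)\le C_\varepsilon e^{\varepsilon x}$, so $\Phi(C\ell)=n^{o(1)}$.

\emph{Lower bound.} Let $(R_n,\sigma_m)$ stand for $(R_n(\rho),\rho_m)$ under (H3), and for
$(R_n(M),\PP(M_{1/2}=m))$ under (H3$'$). We claim that, for some $c_1>0$ and every $m\ge1$,
\begin{equation}\label{eq:lower}
nR_n^{1/\gamma}\ge c_1^m\sigma_m^{d+2}\beta_m\qquad\text{whenever }\sigma_m\ge n^{-1/8}.
\end{equation}
Put $c_0=1/(4d+16)$ and $b=c_0^{m-1}\beta_m$, so that $b\le n^{1/4}$. Let $J$ be the least
integer with $2^{(d+4)J}\ge n\sigma_m^2/b$. The right side is at least $\sqrt n$. Hence
$J\ge c_0\ell$ and $\binom{J+m-1}{m-1}\ge b$. Lemma~\ref{lem:bayes} now gives
\[
R_n\ge c^m\sigma_m^24^{-J}\ge\tfrac14c^m(\sigma_m^{d+2}b/n)^\gamma,
\]
which proves \eqref{eq:lower}.

We may assume $c_1\le1/2$. Multiply \eqref{eq:lower} by $2^{-m}$, sum over the $m$ with
$\rho_m\ge n^{-1/8}$, and put $c=c_1/2$. The other terms of $\Phi(c\ell)$ add up to at most
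$n^{-3/8}e^{c\ell}\le n^{-1/8}$. So $nR_n^{1/\gamma}\ge c\,(\Phi(c\ell)-n^{-1/8})$, which is at least
$c\,\Phi(c\ell)/2$ for large $n$.\qed

\subsection{Proof of Theorem~\ref{th:moments}}

Under (H3$'$), on the event $M_t=m$, the first $m$ times have the constant density
\[
\jmath_m(t)=m!\,\EE\Big[\binom Mm(1-t)^{M-m}\one_{M\ge m}\Big]
\]
on $\{0<s_1<\dots<s_m<t\}$. So \eqref{eq:series} holds with
$g_m=\jmath_m(t)\int_0^1\theta_m(t;\bs;\bx;u)\dd u$. The function $\jmath_m$ is monotone and the BV norm is
submultiplicative. Hence the bound in (H3) holds with
\begin{equation}\label{eq:rho}
\rho_m=4\Theta\,\EE\binom Mm .
\end{equation}

Assume that all exponential moments are finite. Since
$\EE\binom Mm\le x^{-m}\EE(1+x)^M$ for every $x>0$, we have $\rho_m^{1/m}\to0$, and
Theorem~\ref{th:main} gives $R_n(M)\le n^{-\gamma+o(1)}$. As $\sigma_1>0$, inequality
\eqref{eq:lower} with $m=1$ gives the reverse bound.

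If some exponential moment is infinite, there is $r\in(0,1)$ such that
$\sigma_m\ge2^{-m}\PP(M=m)\ge r^m$ for infinitely many $m$. Choose $a\ge8\log(1/r)$ with
$c_1r^{d+2}a\ge e$, and put $n=\lceil e^{am}\rceil$ for these $m$. Then $\sigma_m\ge n^{-1/8}$ and
$\beta_m\ge a^{m-1}$. By \eqref{eq:lower}, $nR_n^{1/\gamma}\ge e^m/a\ge n^{1/(2a)}$ for infinitely many $n$.\qed

\subsection{Proof of Theorem~\ref{th:poisson}}

Put $x=(L^{d+2}\ell)^{1/(d+3)}$ and $\varepsilon=L/\ell$. Then
\[
x=\varepsilon^{(d+2)/(d+3)}\ell,\qquad L=\varepsilon^{1/(d+3)}x,\qquad x\ge\ell^{1/(d+3)}.
\]
We take $n$ large and $\varepsilon$ below a small constant.

By \eqref{eq:rho}, $\rho_m=4\Theta L^m/m!\le n$ and $\sum_{m>\ell}\rho_m\le C/n$. For $m\le\ell$ we have
$\rho_m^{d+2}\beta_m\le C(x^m/m!)^{d+3}$. Since $(Cx)^m/m!\le e^{Cx}$, the $m$th term of the first sum in
\eqref{eq:upper} is at most $2^{-m}n^{-\gamma}e^{Cx}$. This proves the upper bound.

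For the lower bound, $\sigma_m=e^{-L/2}(L/2)^m/m!\ge e^{-L}(L/2m)^m$. If $1\le m\le x$, then
\[
-\log\sigma_m\le L+x\log(2x/L)\le\ell/8 ,
\]
so \eqref{eq:lower} applies. With $\beta_m\ge\ell^{-1}(\ell/m)^m$, it gives, for some $c_2\in(0,1)$,
\[
nR_n^{1/\gamma}\ge\ell^{-1}e^{-(d+2)L}(c_2x/m)^{(d+3)m}.
\]
For $m=\lfloor c_2x/e\rfloor$ the right side is at least $e^{cx}$, because $L/x$ and $(\log\ell)/x$ are small.

Finally, $R_n(M)$ is nondecreasing in $L$, since $U$ can be used to discard each reading
independently. The last assertion follows from this and from the two bounds.\qed

\subsection{Proof of Proposition~\ref{prop:smooth}}

Only the lower bound is needed. Fix $m\ge1$ with $\rho_m>0$; constants may now depend on
$m$, $k$ and $\rho$. Repeat the proof of Lemma~\ref{lem:bayes} with $J=mj$, keeping in $\Psi$ only the
products whose factors all have level $j$. These $D=2^{(d+2)J}$ functions have disjoint
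supports. Use
\[
g_\xi=D^{-1/2}\sum_{\varphi\in\Psi}\sin(\xi_\varphi)\,\varphi .
\]
Then $|g_\xi|\le1$, and \eqref{eq:prior} holds by independence and \eqref{eq:bessel}. The
right side of \eqref{eq:small} becomes $C(1+J)^m4^{-J}$. The derivatives of $g_\xi$ of order at
most $k$ are bounded by $C4^{kj}$, so every $\tau\le c4^{-kj}$ is allowed. The risk is therefore at least
\[
c\,\min\Big\{2^{-(2+4k/m)J},\ \frac{2^{(d+2)J}}{n(1+J)^m}\Big\}.
\]
Choose $2^J\asymp n^{1/(d+4+4k/m)}$. The resulting exponent $(2+4k/m)/(d+4+4k/m)$ tends to
$\gamma$ as $m\to\infty$.\qed

\section{Appendix}\label{sec:app}

Cubes and their products carry the uniform probability measure, with norm
$|\cdot|_2$ and inner product $\langle\cdot,\cdot\rangle$. On a cube $Q$, let $\Pi_j$ be the orthogonal
projection on $\mathcal P_j(Q)$, with $\Pi_{-1}=0$, and let $\Delta_j=\Pi_j-\Pi_{j-1}$. On a product of
$m$ cubes, the projections $\Delta_\bj=\bigotimes_i\Delta_{j_i}$ are mutually orthogonal, sum to the
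identity, and have rank at most $C^m2^{(d+2)|\bj|}$. Define
\[
|g|_-^2=\sum_\bj4^{-|\bj|}\,|\Delta_\bj g|_2^2 .
\]
Consider intervals $I_1<\dots<I_m$ of lengths $h_i$. Let $[a_i,b_i]$ have the same centre as
$I_i$ and length $3h_i$. We call the $I_i$ \emph{separated} if the $[a_i,b_i]$ are disjoint and
contained in $(0,1]$. In that case $r_i\ge h_i$, so $w_\by\le1$ in \eqref{eq:weights}. We set
\[
Ag=\frac1{h_1\cdots h_m}\int_{I_1\times\dots\times I_m}g(\bs,Z_\bs)\dd\bs .
\]
The first two lemmas measure the regularization from above and from below.

\begin{lemma}\label{lem:up}
Assume {\rm(H1)} and let $I_1,\dots,I_m$ be separated. For every bounded Borel function $g$,
\[
\EE(Ag)^2\le C^m\sum_\by w_\by\,|g_\by|_-^2,
\]
where $g_\by$ is the restriction of $g$ to the product of cubes indexed by $\by$.
\end{lemma}

\begin{proof}
For $v\in\RR^r$ write $G_u(v)=Cu^{-r/2}e^{-|v|^2/(Cu)}$, where $C$ may increase between
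occurrences. Split $x\in\RR^{d+d'}$ as $(\bar x,\tilde x)$ with $\bar x\in\RR^d$.

\emph{One reading.} Fix a cube $Q=I\times(y+[0,\sqrt h)^d)$ with tripled interval $[a,b]$,
and two points $x,x'$. For $f,g$ supported in $Q$ let
\[
\Kk(f,g)=p(a,x;b,x')\,\EE[Af\,Ag\mid X_a=x,\ X_b=x'],
\]
defined through the transition densities. We claim that
\begin{equation}\label{eq:one}
|\Kk(f,g)|\le E\,|f|_-|g|_-,\qquad
E=h^{d/2}G_h(\bar x-y)\,G_h(y-\bar x')\,G_h(\tilde x-\tilde x').
\end{equation}
The bounds in (H1) are invariant under translation and parabolic scaling, so we may
take $h=1$ and $y=0$. The form $\Kk$ has a nonnegative symmetric kernel. For $\zeta=(s,z)$ and
$\zeta'=(s',z')$ with $s<s'$, this kernel is
\[
\mathsf k(\zeta,\zeta')=\iint p(a,x;s,(z,e))\,p(s,(z,e);s',(z',e'))\,p(s',(z',e');b,x')\dd e\dd e',
\]
with no integration if $d'=0$. The two outer time gaps lie in $[1,2]$. With $u=|s-s'|\le1$,
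assumption (H1) and Leibniz' rule give
\[
|\partial_s^k\partial_z^\alpha\mathsf k(\zeta,\zeta')|\le E\,u^{-k-|\alpha|/2}G_u(z-z'),\qquad k+|\alpha|\le3 .
\]

Let $\mathsf k_j=(1-\Pi_j)\mathsf k$, the projection acting on $\zeta$. We have
$|\Pi_jf|\le C\,{\rm Av}_j|f|$, where ${\rm Av}_j$ averages over the cells of level $j$. If
$u\ge2\cdot4^{-j}$, then on the cell of $\zeta$ the time gap to $s'$ stays in $[u/2,2u]$, and $z$ moves
by at most $C\sqrt u$. Taylor's formula of degree $2$ on that cell gives
\[
|\mathsf k_j(\zeta,\zeta')|\le E\,(4^{-j}/u)^{3/2}G_u(z-z').
\]
If $u<2\cdot4^{-j}$, then $|\mathsf k_j|\le\mathsf k'+C\,{\rm Av}_j\mathsf k'$ with
$\mathsf k'=\mathsf k\,\one_{u<3\cdot4^{-j}}$. In both cases the integral of the bound in $\zeta$, and its
integral in $\zeta'$, are at most $CE4^{-j}$. By Schur's test, $\mathsf k_j$ has operator norm at most
$CE4^{-j}$. The same holds for $\mathsf k_{-1}=\mathsf k$. By symmetry,
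\[
|\Kk(\Delta_jf,\Delta_{j'}g)|\le CE\,4^{-\max(j,j')}|\Delta_jf|_2|\Delta_{j'}g|_2 .
\]
Since $4^{-\max(j,j')}=2^{-j}2^{-j'}2^{-|j-j'|}$, summing over $j,j'$ proves \eqref{eq:one}.

\emph{Several readings.} By the Cauchy--Schwarz inequality,
\[
(Ag)^2\le C^m\sum_\by(Ag_\by)^2\prod_{i=1}^me^{|y_i-Z_{a_i}|/\sqrt{h_i}} .
\]
Condition on $X_{a_i}=x_i$ and $X_{b_i}=x_i'$, and put $b_0=0$, $x_0'=0$. By the Markov
property, the term $\by$ has expectation
\[
\int(\Kk_1\otimes\dots\otimes\Kk_m)(g_\by,g_\by)\prod_{i=1}^m
e^{|y_i-\bar x_i|/\sqrt{h_i}}\,p(b_{i-1},x_{i-1}';a_i,x_i)\dd x_i\dd x_i' .
\]
The norm $|\cdot|_-$ on a product is the Hilbert tensor product of the norms on the factors.
So \eqref{eq:one} bounds the first factor by $E_1\cdots E_m|g_\by|_-^2$. Each exponential is absorbed
by $G_{h_i}(\bar x_i-y_i)$. The variables $\tilde x_i',\tilde x_i$, integrated from last to first, and the
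variable $\bar x_m'$ contribute $C^m$. Integrating in $\bar x_{i-1}'$ and $\bar x_i$ convolves Gaussian
kernels whose time parameters add up to $r_i$. What remains is
$C^m\prod_ih_i^{d/2}G_{r_i}(y_i-y_{i-1})\le C^mw_\by$.
\end{proof}

Let $Q_0=(0,1)^{1+d}$. For $\eta\in C_c^\infty(Q_0)$ and a cell $P$ of level $j=j(P)$ in a cube,
let $\eta_P$ be the affine copy of $\eta$ on $P$, multiplied by $2^{(d+2)j/2}$. If $\int\eta=0$, then
\begin{equation}\label{eq:synth}
\Big|\sum_P\alpha_P\eta_P\Big|_2^2\le C_\eta\sum_P\alpha_P^2 .
\end{equation}
Indeed, let $f_j$ be the part of the sum at level $j$, with coefficient vector $\alpha_j$. Then
$|f_j|_2\le C|\alpha_j|$. For $j<j'$ we have ${\rm Av}_{j'}f_{j'}=0$ and
$|f_j-{\rm Av}_{j'}f_j|_2\le C2^{j-j'}|\alpha_j|$. So
$|\langle f_j,f_{j'}\rangle|\le C2^{j-j'}|\alpha_j||\alpha_{j'}|$, and \eqref{eq:synth} follows.

Fix a nonzero $\chi\in C_c^\infty(Q_0)$ and put $\psi=\partial_{z_1}\chi$. We scale $\chi$ so that $|\psi|\le1$ and
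$C_\psi\le1$. On a product of $m$ cubes, let $\Psi_J$ be the set of products
$\psi_{P_1}\otimes\dots\otimes\psi_{P_m}$ with $\sum_ij(P_i)=J$. Tensorizing \eqref{eq:synth} and taking
adjoints gives
\begin{equation}\label{eq:bessel}
\sum_{\varphi\in\Psi_J}\langle g,\varphi\rangle^2\le|g|_2^2,\qquad\text{and we have}\quad
\#\Psi_J=2^{(d+2)J}\binom{J+m-1}{m-1}.
\end{equation}

\begin{lemma}\label{lem:down}
Let $Z$ be a standard Brownian motion, $h=1/(8m)$, $I_i=[(4i-2)h,(4i-1)h)$ and
$Q_i=I_i\times[0,\sqrt h)^d$. For every $J\ge0$ and every bounded Borel $g$ supported in $\prod_iQ_i$,
\[
\EE(Ag)^2\ge c^m4^{-J}\sum_{\varphi\in\Psi_J}\langle g,\varphi\rangle^2 .
\]
\end{lemma}

\begin{proof}
The event that $|Z_{a_i}|\le\sqrt h$ and $|Z_{b_i}|\le\sqrt h$ for all $i$ has probability at least $c^m$.
Given these $2m$ values, the pieces of $Z$ on the intervals $[a_i,b_i]$ are independent bridges. The
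conditional second moment of $Ag$ is then a tensor product of nonnegative quadratic forms, and such
products preserve inequalities. After scaling, it suffices to prove
\begin{equation}\label{eq:bridge}
\EE\Big(\int_0^1g(s,Z_s)\dd s\Big)^2\ge c\sum_P4^{-j(P)}\langle g,\psi_P\rangle^2
\end{equation}
for $g$ supported in $Q_0$ and a bridge $Z$ from $x$ at time $-1$ to $x'$ at time $2$, with
$|x|,|x'|\le1$. The density of $Z_s$ at $z$ lies between two positive constants for $(s,z)\in Q_0$. Both
sides of \eqref{eq:bridge} are thus continuous on $L^2(Q_0)$, and we may take $g\in C_c^\infty(Q_0)$.

The bridge solves $\mathrm dZ_s=\mu(s,Z_s)\dd s+\mathrm dW_s$ with $\mu(s,z)=(x'-z)/(2-s)$. The smooth
function $u(s,z)=\EE[\int_s^1g(r,Z_r)\dd r\mid Z_s=z]$ satisfies
$\partial_su+\frac12\Delta u+\mu\cdot\nabla u=-g$. By It\^o's formula,
\[
\int_0^1g(s,Z_s)\dd s=u(0,Z_0)+\int_0^1\nabla u(s,Z_s)\cdot\mathrm dW_s .
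\]
So the left side of \eqref{eq:bridge} is at least $c\,|\nabla u|_2^2$, the norm being taken on $Q_0$.

For finitely many coefficients $\alpha_P$, put $f=\sum\alpha_P\psi_P$ and $\tilde f=\sum2^{-j(P)}\alpha_P\chi_P$, so that
$f=\partial_{z_1}\tilde f$. The vector field $F=\frac12\nabla f-\mu f-(\partial_s\tilde f)e_1$ has divergence
$\frac12\Delta f-\operatorname{div}(\mu f)-\partial_sf$. Integration by parts gives
$\langle g,f\rangle=\langle\nabla u,F\rangle$. Applying \eqref{eq:synth} to $\psi$, $\nabla\psi$ and $\partial_s\chi$ gives
$|F|_2^2\le C\sum4^{j(P)}\alpha_P^2$. Hence
\[
\Big(\sum_P\alpha_P\langle g,\psi_P\rangle\Big)^2\le C\,|\nabla u|_2^2\sum_P4^{j(P)}\alpha_P^2 .
\]
Taking $\alpha_P=4^{-j(P)}\langle g,\psi_P\rangle$ on increasing finite sets of cells proves \eqref{eq:bridge}.
\end{proof}

The next lemma controls readings that are close in time.

\begin{lemma}\label{lem:sum}
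In each generated family $\Ii$, the intervals $I_1,\dots,I_m$ are separated. Moreover,
\[
\sup_t\sum_{\Ii:\,t\in I_{m+1}}\ \prod_{i=1}^m(mh_i)^{3/4}\le C^m,\qquad\sum_B\pi_B^q\le C^m .
\]
\end{lemma}

\begin{proof}
For a point that generates $\Ii$, we have $[a_i,b_i]\subset[s_i-2h_i,s_i+2h_i]$, and
$h_{i-1},h_i\le u_i/8$ (with $h_0=0$). This gives separation. It also shows that the gaps of any other point
of the box $I_1\times\dots\times I_{m+1}$ differ from the $u_i$ by at most $u_i/4$. So at every point of the box,
with absolute constants,
\[
h_i\asymp u_i\wedge u_{i+1},\quad r_i\asymp u_i\quad(i\le m),\qquad h_{m+1}\asymp u_{m+1}.
\]
In particular a point belongs to at most $C^m$ boxes, and sums over $\Ii$ can be compared with
integrals. We use Dirichlet's formula: for positive $\alpha_i$ with sum $\alpha$,
\[
\int_{0<s_1<\dots<s_m<t}\ \prod_{i=1}^{m+1}u_i^{\alpha_i-1}\dd\bs
=\frac{t^{\alpha-1}}{\Gamma(\alpha)}\prod_{i=1}^{m+1}\Gamma(\alpha_i).
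\]

The first sum is at most $C^mm^{3m/4}\int\prod_{i\le m}(u_i^{-1/4}+u_{i+1}^{-1/4})\dd\bs$. Each of the
$2^m$ terms of the product has $\alpha_i\in[1/2,1]$ and $\alpha=3m/4+1$. Stirling's formula gives the bound.

For the second sum, summing over $y_m,\dots,y_1$ in turn gives
\[
\sum_\by w_\by^q\le C^m\prod_{i\le m}(r_i/h_i)^{d\gamma/2}=C^m\prod_{i\le m}(r_i/h_i)^{2q-1}.
\]
Therefore
\[
\sum_B\pi_B^q\le C^mm^{5qm/4}\int_0^1\!\!\int u_{m+1}^{q-1}
\prod_{i\le m}u_i^{2q-1}\big(u_i^{-3q/4}+u_{i+1}^{-3q/4}\big)\dd\bs\dd t .
\]
Each term of the product now has $\alpha_i\in[q/4,2q]$ and $\alpha=5qm/4+q>1$. Stirling's formula applies again.
\end{proof}

\begin{lemma}\label{lem:approx}
Under {\rm(H1)} and {\rm(H3)}, for $m\ge1$ and $0<\delta<\infty$,
\[
\dim\Ff_{m,\delta}\le C^m\delta^{-q}\,\frac{(m+\log_+(1/\delta))^{m-1}}{(m-1)!},\qquad
\operatorname{dist}(\lambda_m,\Ff_{m,\delta})^2\le C^m\rho_m^2\delta^\gamma .
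\]
\end{lemma}

\begin{proof}
Put $x_{B,k}=4^{-k}\pi_B/\delta$. By Lemma~\ref{lem:sum}, $\pi_B\le C^m$, so \eqref{eq:cross} forces
$|\bj|\le J$ for an integer $J\le C(m+\log_+(1/\delta))$. For given $B$ and $k$, the functions allowed by
\eqref{eq:cross} span a space of dimension at most
\[
2^k\sum_{\bj:\,2^{(d+4)|\bj|}\le x_{B,k}}C^m2^{(d+2)|\bj|}\le C^m\,2^kx_{B,k}^q\binom{J+m-1}{m-1}.
\]
We have $2^kx_{B,k}^q=2^{-k(2q-1)}\pi_B^q\delta^{-q}$. Summing over $k$ and $B$ proves the first bound.

For the second, assume $\rho_m>0$. Let $f_\Ii$ equal $g_m/(m!\rho_m)$ where $(\bs,t)$ generates $\Ii$, and zero
elsewhere. Then
\[
\lambda_m(t,Z)=m!\rho_m\sum_\Ii h_1\cdots h_m\,A_\Ii f_\Ii(t),
\]
where $A_\Ii$ is the operator $A$ for $I_1,\dots,I_m$. For fixed $\bs$, the lengths $h_m$ and $h_{m+1}$ are
monotone in $t$, so the set of $t$ for which $(\bs,t)$ generates $\Ii$ is an interval. Thus $|f_\Ii|\le1$, and
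$f_\Ii$ has total variation at most $3$ in $t$.

Give $I_{m+1}$ its uniform probability. Let $H_0$ be the average over $I_{m+1}$, and let $H_k$ be the
difference between the averages over its $2^k$ and its $2^{k-1}$ equal parts. The bound on the
variation gives $|H_kf_\Ii|_2^2\le C2^{-k}$ on $I_{m+1}\times\prod_iQ_i$, for each block $B=(\Ii,\by)$.

On each block, keep the components $H_k\Delta_\bj f_\Ii$ that satisfy \eqref{eq:cross}. They are finitely many
and define an element $f$ of $\Ff_{m,\delta}$. Let $e_\Ii$ be what remains of $f_\Ii$. A discarded component
has $4^{-|\bj|}\le x_{B,k}^{-\gamma}$, so by orthogonality
\[
\frac1{h_{m+1}}\int_{I_{m+1}}|e_{\Ii,\by}(t)|_-^2\dd t\le C\sum_{k\ge0}2^{-k}x_{B,k}^{-\gamma}
\le C(\delta/\pi_B)^\gamma .
\]
The Cauchy--Schwarz inequality, $m!\le m^m$ and the first bound of Lemma~\ref{lem:sum} give
\[
(\lambda_m-f)^2(t,Z)\le C^m\rho_m^2\sum_{\Ii:\,t\in I_{m+1}}\big(A_\Ii e_\Ii(t)\big)^2\prod_{i=1}^m(mh_i)^{5/4}.
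\]
Take expectations with Lemma~\ref{lem:up} and integrate in $t$. This yields
$\|\lambda_m-f\|^2\le C^m\rho_m^2\sum_B\pi_B(\delta/\pi_B)^\gamma$, and Lemma~\ref{lem:sum} completes the proof.
\end{proof}

The next lemma adapts two known arguments to Cox processes: the leave-one-out analysis of
trimmed least squares \cite{FW,MVZ}, and selection by sample splitting \cite[Chapter~7]{GKKW}.

\begin{lemma}\label{lem:ls}
Under {\rm(H2)}, with the minimum taken over the candidate spaces,
\[
\EE\|\tilde\lambda-\lambda\|^2\le C\min_\Ff\Big(\operatorname{dist}(\lambda,\Ff)^2+\frac{\dim\Ff}n\Big)+\frac C{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Fix $\Ff$ of dimension $D$ and add an independent path $Z^0$. Write
$(f,g)_k=\int_0^1fg(t,Z^k)\dd t$, with seminorm $|\cdot|_{(k)}$. Let $V=\sum_{k=1}^{n_1}V_k$,
$\bar V=V+V_0$ and $T=\operatorname{tr}(\bar V^+V_0)$. By exchangeability, $\EE T\le D/n_1$. So the event
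$T>1/2$ contributes at most $2\Theta^2D/n_1$ to $\EE|\tilde f_\Ff-\lambda|_{(0)}^2$.

Suppose that $T\le1/2$. Then $V_0\le V$ and $V^+\le2\bar V^+$. Given the paths, $\int\phi\dd N^k$ has
covariance at most $(\Theta+\Theta^2)V_k$. So the conditional variance of $\hat f_\Ff$, integrated along $Z^0$, is at most
$(\Theta+\Theta^2)\operatorname{tr}(V^+V_0)\le CT$. The conditional mean $f$ of $\hat f_\Ff$ is a least squares fit of $\lambda$
on the paths $1,\dots,n_1$. Let $\bar f$ be the fit on the paths $0,\dots,n_1$, and $e=f-\bar f$. By $V_0\le V$ and the
normal equations,
\[
|e|_{(0)}^2\le\sum_{k=1}^{n_1}|e|_{(k)}^2=-(e,\lambda-\bar f)_0 .
\]
Hence $|\lambda-f|_{(0)}\le2|\lambda-\bar f|_{(0)}$. By exchangeability,
$\EE|\lambda-\bar f|_{(0)}^2\le\operatorname{dist}(\lambda,\Ff)^2$. Trimming does not increase the error, so
\[
\EE\|\tilde f_\Ff-\lambda\|^2\le4\operatorname{dist}(\lambda,\Ff)^2+CD/n .
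\]

Now condition on the first half of the sample. For $f$ with values in $[0,\Theta]$, put $e=f-\lambda$ and
$Y=\int e(f+\lambda)\dd t-2\int e\dd N$, so that $\EE Y=\|e\|^2$. For $|s|\le1$, the Laplace functional of the
Poisson process gives
\[
\EE[e^{sY}\mid Z,\Lambda]\le\exp\Big(sY'+Cs^2\!\int e^2\dd t\Big),\qquad Y'=\EE[Y\mid Z,\Lambda].
\]
Since $Y'^2\le C\int e^2\dd t\le C$, we obtain $\EE e^{s(Y-\EE Y)}\le e^{Cs^2\|e\|^2}$. Let $\bar Y_f$ be the mean of $Y$ over
the second half of the sample, and let
\[
\Xi=\max_f\Big(\big|\bar Y_f-\|f-\lambda\|^2\big|-\tfrac12\|f-\lambda\|^2\Big),
\]
where $f$ runs over the at most $(8\ell+2)^\ell$ fitted functions. Taking $s$ equal to plus or minus a
small constant and using Jensen's inequality gives $\EE\Xi\le C\ell\log(8\ell+2)/n\le C/\sqrt n$. By
\eqref{eq:contrast}, $\tilde\lambda$ minimizes $\bar Y_f$. Therefore
$\|\tilde\lambda-\lambda\|^2\le3\|\tilde f_\Ff-\lambda\|^2+4\Xi$ for every candidate.
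\end{proof}

The last lemma uses a Gaussian random function made bounded by a nonlinear map. Random
polynomials serve a related purpose in the entropy bounds of \cite{BiK}.

\begin{lemma}\label{lem:bayes}
Let $(R_n,\sigma_m)$ be $(R_n(\rho),\rho_m)$ with $\rho_0>0$, or $(R_n(M),\PP(M_{1/2}=m))$. For all $m\ge1$ and $J\ge0$,
\[
R_n\ge c^m\min\Big\{\sigma_m^24^{-J},\ \frac{2^{(d+2)J}}n\binom{J+m-1}{m-1}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $X$ be a standard Brownian motion, and use the cubes of Lemma~\ref{lem:down}. Their time
intervals are separated and lie in $(0,1/2)$. Write $\Psi=\Psi_J$ and $D=\#\Psi$.

\emph{The prior.} For a standard Gaussian vector $\xi\in\RR^\Psi$, put
\[
f_\xi=D^{-1/2}\sum_{\varphi\in\Psi}\xi_\varphi\varphi,\qquad g_\xi=\sin f_\xi,\qquad
v(\xi)=(\langle g_\xi,\varphi\rangle)_{\varphi\in\Psi}.
\]
With $\kappa=|\psi|_2^{2m}/2$, we claim that for every square integrable $\omega$,
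\begin{equation}\label{eq:prior}
|v(\xi)|\le1,\qquad\EE\,v(\xi)\cdot\xi\ge\kappa\sqrt D,\qquad
\EE\langle g_\xi,\omega\rangle^2\le|\omega|_2^2/D .
\end{equation}
The first bound is \eqref{eq:bessel}. The pointwise variance $\varsigma^2$ of $f_\xi$ is at most $1$, because
products with the same levels have disjoint supports, and its integral is $2\kappa$. Since
$v(\xi)\cdot\xi=\sqrt D\langle g_\xi,f_\xi\rangle$ and $\EE f_\xi\sin f_\xi=\varsigma^2e^{-\varsigma^2/2}\ge\varsigma^2/2$, the second
bound follows. For the third, $\langle g_\xi,\omega\rangle$ is odd in $\xi$, so the Gaussian Poincar\'e inequality
bounds its second moment by $D^{-1}\EE\sum_\varphi\langle\omega\cos f_\xi,\varphi\rangle^2$. Apply \eqref{eq:bessel} again.

Lemma~\ref{lem:up}, the third bound in \eqref{eq:prior} and the bound on the ranks of the $\Delta_\bj$ give,
averaging over both $\xi$ and $Z$,
\begin{equation}\label{eq:small}
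\EE(Ag_\xi)^2\le C^m\,\EE|g_\xi|_-^2\le C^m\Big(4^{-J}+\frac1D\sum_{|\bj|\le J}2^{d|\bj|}\Big)\le C^m4^{-J}.
\end{equation}

\emph{The models.} Fix a smooth nondecreasing function $\eta$ equal to $0$ on $[0,1/2]$ and to $1$ on
$[3/4,1]$. For $0\le\tau\le c^m\sigma_m$ we construct admissible laws $P_\xi$ of $(N,Z)$, with mean
intensities $\lambda^\xi$, such that
\begin{equation}\label{eq:family}
\lambda^\xi(t,Z)=\lambda^0(t)+\tau\eta(t)Ag_\xi,\qquad
{\rm KL}(P_\xi\|P_0)\le C\tau^2\,\EE[(Ag_\xi)^2\mid\xi].
\end{equation}

Under (H3), take $\lambda^0=(\rho_0\wedge\Theta)/2$ and $\Lambda=\lambda^\xi$. The kernel of order $m$ is
$\tau(8m)^m\eta\,g_\xi$. For $c$ small, its BV norm is at most $m!\rho_m$ and $\tau\le\lambda^0$. The Kullback--Leibler
divergence between these conditionally Poisson laws is at most $\|\lambda^\xi-\lambda^0\|^2/\lambda^0$.

Under (H3$'$), take $\varepsilon\in[0,1]$ and $\Lambda_t=\frac\Theta2(1+\eta(t)Y)$, where $Y$ is the indicator of
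\[
2U\le1+\varepsilon\,\one_{M_{1/2}=m}\,g_\xi(S_1,\dots,S_m,Z_{S_1},\dots,Z_{S_m}).
\]
On the event $M_{1/2}=m$, the first $m$ times have density $2^mm!\sigma_m$. So
$\PP(Y=1\mid Z)=\frac12(1+4\tau Ag_\xi/\Theta)$ with $\tau=\frac\Theta4\varepsilon\,m!(4m)^{-m}\sigma_m$, and every
$\tau\le c^m\sigma_m$ is reached. The law of $N$ given $(Y,Z)$ does not depend on $\xi$. The divergence is thus at
most that of the Bernoulli laws of $Y$ given $Z$, which is bounded by $(4\tau Ag_\xi/\Theta)^2$. This proves
\eqref{eq:family} in both cases.

\emph{The risk.} Choose $\tau^2=c_3^m\min(\sigma_m^2,4^JD/n)$ with $c_3$ small. By \eqref{eq:small} and
\eqref{eq:family}, the mutual information $\mathsf I$ between $\xi$ and the sample satisfies
\[
\mathsf I\le C^mn\tau^24^{-J}\le\kappa^2D/8 .
\]
Let $\hat v$ be any statistic with $|\hat v|\le1$. The Donsker--Varadhan inequality gives
$s\,\EE\,\hat v\cdot\xi\le\mathsf I+s^2/2$ for all $s>0$. Hence $\EE\,\hat v\cdot\xi\le\sqrt{2\mathsf I}\le\kappa\sqrt D/2$. By
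\eqref{eq:prior} and the Cauchy--Schwarz inequality, $\EE|\hat v-v(\xi)|^2\ge\kappa^2/4$.

Given an estimator $\hat\lambda$ and $\epsilon>0$, choose $\hat\xi$ measurably in a countable dense set so that it
minimizes $\|\hat\lambda-\lambda^{\hat\xi}\|$ up to $\epsilon$. Then
$\|\lambda^{\hat\xi}-\lambda^\xi\|\le2\|\hat\lambda-\lambda^\xi\|+\epsilon$. On the other hand, Lemma~\ref{lem:down} gives
\[
\EE\|\lambda^{\hat\xi}-\lambda^\xi\|^2\ge c^m\tau^24^{-J}\,\EE|v(\hat\xi)-v(\xi)|^2\ge c^m\tau^24^{-J}\kappa^2/4 .
\]
Letting $\epsilon\to0$ proves the lemma.
\end{proof}

\end{document}
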